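\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\ddim}{\mathrm{Dim}}
\newcommand{\sdim}{\mathrm{sdim}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\Sums}{\mathrm{Sum}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\uh}{{\upharpoonright}}
\DeclareMathOperator*{\Avg}{Avg}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
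\newtheorem{dfn}[thm]{Definition}

\title{A Quantitative Inverse Theorem for Dilates of Self-Similar Fractal Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the integers $M$ that multiply a given real or $b$-adic number $x$ into a fixed self-similar fractal tree of base-$b$ expansions. Suppose that the tree has dimension less than $1$ and that $x$ has effective strong dimension at least $\varepsilon$. We show that every such $M$ is a sum of at most $w$ terms $\eta b^m$, where $w$ is polynomial in $1/\varepsilon$ and the $\eta$ come from a single set of at most $2^w$ rationals. This set depends on $x$, but $w$ does not. A corresponding theorem holds for real multipliers of any measure of positive entropy dimension. As one consequence, the numbers $x$ for which $k$ of the multiples $2^nx$ omit the ternary digit $2$ form a set of packing dimension $O((\log k)^{-c})$, which is a quantitative form of two conjectures of Lagarias. We also prove a bound with no hypothesis on dimension: if $A$ and $B$ are sets of positive integers with at most $N$ digits whose products all omit a fixed word, then $\log|A|\cdot\log|B|=O(N\log^2N)$. For the ternary digit $2$, this is sharp up to the logarithms.
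\end{abstract}

\maketitle

\section{Opening}

The effective dimension of a point in a self-similar fractal can be calculated from the sequence that codes it. Lutz and Mayordomo \cite{LM08} showed this in Euclidean space. Porter \cite{Por24} showed it for self-similar fractal trees, which he also identified with a class of the path sets of Abram and Lagarias \cite{AL14a}. The theory of path sets grew out of a problem in which one point lies in many fractals at once: if $F$ is a fractal tree of base-$b$ expansions, how large can
\[
M_1^{-1}F\cap\dots\cap M_k^{-1}F
\]
be? For given integers $M_i$, the dimension is determined by the Perron eigenvalue of a graph. However, the graph grows with the multipliers, and its eigenvalue varies erratically \cite{AL14b,ABL17}. Here we reverse the question. We fix the point and ask which multipliers can occur.

A fractal tree of dimension less than $1$ omits some word $u$. For a real number or $b$-adic integer $x$, we therefore consider the set of \emph{exceptional multipliers}
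\[
\Exc_u(x)=\{M\in\Z\colon u\text{ occurs only finitely often in the base-$b$ expansion of }Mx\}.
\]
This set can be infinite for a simple reason. If $\eta x$ has few nonzero digits, then adding a few shifted copies of $\eta x$ need not produce $u$. Our main result, Theorem \ref{thm-main}, says that all exceptional multipliers of a point of positive dimension have the shape suggested by this example. If $x$ has effective strong dimension $\ddim(x)\geq\varepsilon>0$, then there is a set $\cG$ of at most $2^w$ rationals such that
\[
\Exc_u(x)\subseteq\bigl\{\eta_1b^{m_1}+\dots+\eta_kb^{m_k}\colon k\leq w,\ \eta_j\in\cG,\ m_j\in\Z\bigr\},\qquad w=\bigl(b^{|u|}/\varepsilon\bigr)^{C},
\]
where $C$ depends only on $b$. No arithmetic assumption is made on the multipliers. In general, $w$ must grow at least linearly in $1/\varepsilon$. We also obtain the following.

\begin{enumerate}
\item Let $a,b\geq2$ be multiplicatively independent integers. If $k\geq2$ powers of $a$ lie in $\Exc_u(x)$, then
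\[
\ddim(x)\leq b^{|u|}(\log k)^{-c},
\]
where $c>0$ depends only on $b$ (Theorem \ref{thm-powers}).
\item For such $a$ and $b$, let $\mu$ be a $\times b$-invariant probability measure on the circle with entropy $h\log b$, and let $0<\varepsilon\leq1/2$. For all but at most $2^{\varepsilon^{-C}}$ exponents $n$, the image of $\mu$ under $\times a^n$ gives every interval $I$ mass at least $h|I|-\varepsilon$. The bound depends on neither $\mu$ nor $a$ (Theorem \ref{thm-groups}).
\item If $A,B$ are nonempty sets of positive integers below $b^N$, and no product of an element of $A$ and an element of $B$ contains $u$, then $\log|A|\cdot\log|B|=O_{b,u}(N\log^2N)$ (Theorem \ref{thm-products}).
\end{enumerate}

Section \ref{sec-background} collects notation and the published results that we use, and Section \ref{sec-picture} discusses earlier work. In Section \ref{sec-fourier} we prove an inequality for conditional Fourier coefficients, from which we derive (3) and an abstract form of the inverse theorem. In Section \ref{sec-dynamics} we apply the latter to measures and to individual points. We end by characterizing the sets of multipliers for which the exceptional points have dimension zero.

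\section{Background}\label{sec-background}

Fix an integer $b\geq2$ and let $\Sigma_b=\{0,\dots,b-1\}$. Logarithms are to the base $2$. The letter $C$ denotes a positive constant that may change from line to line and, unless we say otherwise, depends only on $b$. We identify $\T=\R/\Z$ with $[0,1)$ and put $e(y)=e^{2\pi iy}$. For $\cG\subseteq\R$, let $\Sums_w(\cG)$ be the set of sums of at most $w$ numbers $\eta b^m$ with $\eta\in\cG$ and $m\in\Z$. The empty sum is allowed.

A \emph{point} is a real number or an element of the ring $\Z_b$ of $b$-adic integers. Its \emph{expansion} is the sequence of base-$b$ digits of its fractional part in the first case, and its sequence of $b$-adic digits in the second. To treat both cases together, for $t\geq0$ we set
\[
x^{(t)}=b^tx\bmod1\quad(x\in\R),\qquad x^{(t)}=b^{-t}(x\bmod b^t)\quad(x\in\Z_b).
\]
The digits of $x^{(t)}\in\T$ are those of $x$ read from place $t$, forwards in the real case and backwards in the $b$-adic case. In both cases $(Mx)^{(t)}=Mx^{(t)}$ in $\T$ for every $M\in\Z$. For a nonempty word $u$, let $I_u$ be the open interval of length $b^{-|u|}$ whose elements begin with $u$ (in the real case) or with the reversal of $u$ (in the $b$-adic case).

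The \emph{effective strong dimension} of a point is $\ddim(x)=\limsup_n K(x\uh n)/(n\log b)$, where $K$ is prefix-free Kolmogorov complexity and $x\uh n$ consists of the first $n$ digits of $x$. The packing dimension of a set, and hence its Hausdorff dimension, is at most the supremum of $\ddim(x)$ over its points \cite{AHLM07}. Let $p_x(N)$ be the number of words of length $N$ that occur infinitely often in $x$, and define the \emph{entropy} of $x$ by
\[
h(x)=\lim_{N\to\infty}\frac{\log p_x(N)}{N\log b}.
\]
The limit exists by submultiplicativity. Describing a tail of $x$ in blocks of length $N$ shows that $\ddim(x)\leq h(x)$.

If $T$ is a finite tree over $\Sigma_b$, the \emph{self-similar fractal tree} $F_T$ consists of the infinite concatenations of terminal nodes of $T$. The shift closure of $F_T$ has topological entropy $\sdim(F_T)\log b$, where $\sdim$ is the similarity dimension \cite[Sections 4 and 5]{Por24}. Hence if $\sdim(F_T)<1$, some word $u$ occurs in no member of $F_T$, and $Mx\in F_T$ implies $M\in\Exc_u(x)$. The same applies to every path set of entropy less than $\log b$.

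We write $H$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information, and $H_2$ for the binary entropy function; see \cite{CT06}. We need three facts about finitely valued random variables and $\sigma$-algebras $\cH$, $\cH_n$.

\begin{enumerate}
\item[(E1)] If the $\cH_n$ increase and $W\geq1$, then $\sum_n\bigl(H(V\mid\cH_n)-H(V\mid\cH_{n+W})\bigr)\leq W\,H(V)$.
\item[(E2)] If $|\varphi|\leq1$, then $\E\bigl|\E[\varphi(U)\mid\cH,D]-\E[\varphi(U)\mid\cH]\bigr|^2\leq2I(D;U\mid\cH)$.
\item[(E3)] If $U$ and $U'$ take at most $J$ values and $(U,S)=(U',S')$ outside an event of probability at most $\tau\leq1/2$, then $|H(U\mid\cH,S)-H(U'\mid\cH,S')|\leq H_2(\tau)+\tau\log J$.
\end{enumerate}
The first is a telescoping sum, the second is Pinsker's inequality, and the third follows by conditioning on the indicator of the event.

The Erd\H os--Tur\'an inequality \cite[Chapter 2]{KN74} gives an absolute constant $C_0$ with the following property. If $\nu$ is a probability measure on $\T$ whose Fourier coefficients satisfy $|\hat\nu(q)|\leq1/Q$ for $1\leq q\leq Q$, then
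\begin{equation}\label{eq-et}
\nu(I)\geq|I|-C_0Q^{-1/2}\qquad\text{for every interval }I.
\end{equation}

Finally, for the applications to powers we use the following sharpening of a theorem of Evertse, Schlickewei, and Schmidt \cite{ESS02}.

\begin{thm}[Amoroso, Viada {\cite[Theorem 6.2]{AV09}}]\label{thm-av}
Let $\eta_1,\dots,\eta_k$ be nonzero complex numbers. In a subgroup of $(\mathbb C^\times)^k$ of finite rank $r$, the equation $\eta_1z_1+\dots+\eta_kz_k=1$ has at most $(8k)^{4k^4(k+r+1)}$ solutions in which no nonempty subsum vanishes.
\end{thm}

\section{The bigger picture}\label{sec-picture}

Erd\H os \cite{Erd79} conjectured that the ternary expansion of $2^n$ contains a $2$ for every $n>8$; see \cite{Yu26} for recent progress. Lagarias \cite{Lag09} let the starting point vary. His Conjectures A and B assert that the real numbers, respectively the $3$-adic integers, $x$ for which infinitely many $2^nx$ omit the digit $2$ form a set of Hausdorff dimension zero. He also introduced the set $\mathcal E^{(k)}\subseteq\Z_3$ of points for which this happens at least $k$ times, and he raised the question of whether its dimension tends to zero with $k$. The best bound on this limit that we know of in the literature is $\log_3\frac{1+\sqrt5}{2}\approx0.438$, due to Abram, Bolshakov, and Lagarias \cite{ABL17}. With arbitrary multipliers in place of the powers of $2$, the limit is positive \cite{AL14b}. Accordingly, a theme of \cite{ABL17} is the search for features of the multipliers' digits that force the dimension to be small.

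A parallel line of work concerns measures and closed sets that are invariant under $\times b$. The results closest to ours are the following, in which $a$ is multiplicatively independent of $b$.
\begin{itemize}
\item For an ergodic measure of positive entropy, Johnson and Rudolph \cite{JR95} showed that its images under $\times a^n$ approach Lebesgue measure along a set of $n$ of density one. Convergence along all $n$ was shown for Bernoulli measures by Lyons \cite{Lyo88}, and it fails for generic non-atomic invariant measures \cite{BG24}.
\item Bourgain, Lindenstrauss, Michel, and Venkatesh \cite{BLMV09} showed, with explicit errors, that some multiplier $a^nb^t$ makes a measure of normalized entropy $h$ approximately dominate $h$ times Lebesgue measure. Burton and Juschenko \cite{BJ26} obtained such a domination for all sublacunary sets of multipliers. We borrow this form of conclusion.
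\item Shmerkin \cite{Shm19} and Wu \cite{Wu19} proved Furstenberg's intersection conjecture. For two sets in the same base, Shmerkin's bound applies to irrational dilations, whereas integer dilations can violate it.
\end{itemize}

The first two items produce good multipliers inside a prescribed family. Our theorem constrains the whole set of bad multipliers, with bounds that are uniform in the point or measure. Arithmetic enters only afterwards, through Theorem \ref{thm-av}. The uniformity is what gives the rate $(\log k)^{-c}$ for the dimension of $\mathcal E^{(k)}$, and Conjectures A and B follow on letting $k\to\infty$. We prove nothing about the original problem of Erd\H os, since $h(1)=0$.

Several ideas in the proof come from elsewhere. Conditioning a Fourier coefficient on initial digits is as in Hochman's proof \cite{Hoc22} of Host's theorem \cite{Hos95}. Lemma \ref{lem-branch} is a martingale version of Dolgopyat's cancellation argument, in the spirit of its use by Dyatlov and Jin \cite{DJ18}. Lemma \ref{lem-sauer} imitates the Sauer--Shelah lemma. Lemma \ref{lem-hidden} combines the sampling argument of Katz and Trevisan for locally decodable codes \cite{KT00} with the device of revealing a sparse random set of coordinates, as in \cite{Mon08}. The choice of a point in Lemma \ref{lem-refine} follows the usual proof of Ekeland's principle \cite{Eke74}.

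\section{Conditional Fourier coefficients and exceptional multipliers}\label{sec-fourier}

\subsection{A branching inequality}\label{subsec-branch}

Fix an integer $Q\geq2$. Let $W$ be the least integer with $b^W\geq8bQ^3$, and let $c_0=1/(8b^2Q^6)$. The \emph{position} of a nonzero real number $r$ is the integer $p(r)$ defined by
\[
b^{p(r)}\leq4Qb\,|r|<b^{p(r)+1}.
\]
Thus $p(rb^t)=p(r)+t$ and $|r|<b^{p(r)}$.

Let $X$ be a bounded real random variable, and let $(\cF_n)_{n\in\Z}$ be increasing $\sigma$-algebras. We assume that for each $n$ there is an $\cF_n$-measurable $X_n$ with $0\leq X-X_n\leq b^{-n}$. For $\xi\in\R$ put
\[
Z_n(\xi)=\E[e(\xi X)\mid\cF_n],\qquad
\cL_n(\xi)=\sum_{q=1}^Q\E\bigl[\,|Z_{n+W}(q\xi)-Z_n(q\xi)|^2\bigm|\cF_n\bigr].
\]
We call $\cL_n(\xi)$ the \emph{loss} of $\xi$ at $n$. Since martingale increments are orthogonal,
\begin{equation}\label{eq-budget}
\sum_{n\in\Z}\E\cL_n(\xi)\leq QW.
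\end{equation}
We also define the $\cF_n$-measurable events
\[
\cA_n=\{\Var(b^nX\mid\cF_n)\geq1/Q\},\qquad
\cB_n(\xi)=\Bigl\{\max_{1\leq q\leq Q}|Z_n(q\xi)|\geq1/Q\Bigr\}.
\]
The first says that $X$ is spread out at scale $b^{-n}$, and the second says that $\xi X$ is biased modulo $1$. When both hold, two frequencies that separate at position $n$ cannot both avoid a loss there.

\begin{lem}\label{lem-branch}
If $\xi\neq\xi'$ and $p(\xi'-\xi)=n$, then $\cL_n(\xi)+\cL_n(\xi')\geq c_0$ almost surely on $\cA_n\cap\cB_n(\xi)$.
\end{lem}

\begin{proof}
We work conditionally on $\cF_n$ and write $\sd$ for the standard deviation. Choose $q\leq Q$ such that $z=Z_n(q\xi)$ has $|z|\geq1/Q$. Write $\xi'-\xi=\zeta b^n$, so that $1/(4Qb)\leq|q\zeta|\leq1/4$, and let $g=e(q\zeta b^nX)$. The variable $b^nX$ ranges over an interval of length $1$, and $|e(y)-1|\geq4|y|$ for $|y|\leq1/2$. Comparing two independent copies of $X$ therefore gives
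\[
\sd(g)^2\geq16(q\zeta)^2\,\Var(b^nX)\geq b^{-2}Q^{-3}.
\]

Let $Z=Z_{n+W}(q\xi)$ and $Z'=Z_{n+W}(q\xi')$. Since $g$ is within $2b^{-W}$ of the $\cF_{n+W}$-measurable variable $e(q\zeta b^nX_{n+W})$, we have $|Z'-gZ|\leq4b^{-W}$. From $gz=Z'-g(Z-z)+(gZ-Z')$ we obtain
\[
\frac1{bQ^3}\leq|z|\,\sd(g)\leq\sd(Z')+\sd(Z)+4b^{-W}.
\]
Hence $\sd(Z)+\sd(Z')\geq1/(2bQ^3)$, and so $\sd(Z)^2+\sd(Z')^2\geq c_0$.
\end{proof}

\subsection{Product sets that omit a word}

A \emph{cluster of depth $0$} is a set consisting of one real number. A \emph{cluster of depth $k+1$} is a union $S=S_0\cup S_1$ of two clusters of depth $k$, called its \emph{halves}, with $\min S_1-\max S_0\geq\frac13\operatorname{diam}S>0$. Each half has diameter at most $\frac23\operatorname{diam}S$. The \emph{subclusters} of $S$ are $S$, its halves, their halves, and so on. For a finite nonempty $A\subseteq\R$, let $\rk(A)$ be the largest depth of a cluster contained in $A$.

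\begin{lem}\label{lem-sauer}
A nonempty set $A\subseteq\Z$ of diameter less than $(3/2)^n$ has at most $\sum_{j\leq\rk(A)}\binom nj$ elements.
\end{lem}

\begin{proof}
We use induction on $n$. If $n=0$ or $\rk(A)=0$, then $|A|=1$. Otherwise consider the parts of $A$ in the two closed outer thirds of its convex hull. They cannot both contain a cluster of depth $\rk(A)$, so one of them has smaller rank. That part and its complement in $A$ both have diameter less than $(3/2)^{n-1}$, and Pascal's rule completes the proof.
\end{proof}

\begin{thm}\label{thm-products}
Let $u$ be a nonempty word, let $N\geq2$, and let $A,B$ be nonempty sets of positive integers below $b^N$. Suppose that $u$ does not occur in the base-$b$ representation of $aM$ for any $a\in A$ and $M\in B$. Then
\[
\rk(A)\,\rk(B)\leq CN\qquad\text{and}\qquad\log|A|\cdot\log|B|\leq CN\log^2N,
\]
where $C$ depends only on $b$ and $u$.
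\end{thm}

\begin{proof}
The second inequality follows from the first by Lemma \ref{lem-sauer}. For the first, we may assume that $k=\rk(A)\geq1$. Let $I$ be the open interval of reals that begin with the word $1u1$. Then $aMb^t\bmod1\notin I$ for all $a\in A$, $M\in B$, and $t\in\Z$. Choose $Q\geq36b^2$ with $C_0Q^{-1/2}<|I|$.

Let $X$ be uniform on a cluster of depth $k$ in $A$, and let the atoms of $\cF_n$ be its maximal subclusters of diameter at most $b^{-n}$. By (\ref{eq-et}), the event $\cB_n(Mb^t)$ always holds for $M\in B$. The event $\cA_n$ holds on each atom of diameter greater than $b^{-n-1}$, since its two halves are equally likely. The $k$ subclusters of positive depth that contain a given point have diameters in $[1,b^N)$, and at most $2b$ of these diameters lie in any one range $(b^{-n-1},b^{-n}]$. Therefore
\[
\sum_{n=-N}^0\PP(\cA_n)\geq\frac k{2b}.
\]

For $M\in B$, let $\Lambda(M)$ be the set of integers $p$ such that
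\[
\sum_{t=-2N-W}^0\E\cL_{t+p}(Mb^t)\geq\frac{c_0k}{4b}.
\]
By (\ref{eq-budget}), $|\Lambda(M)|\leq CN/k$. Distinct $M,M'\in B$ satisfy $0\leq p(M-M')\leq N+W$. Summing Lemma \ref{lem-branch} over $t$ thus shows that
\begin{equation}\label{eq-pair}
p(M-M')\in\Lambda(M)\cup\Lambda(M').
\end{equation}

Now take a cluster of depth $\rk(B)$ in $B$. For a subcluster $S$ with halves $S_0,S_1$, let $\Pi(S)=\{p(M-M')\colon M\in S_0,\ M'\in S_1\}$. By (\ref{eq-pair}), at least one half consists entirely of elements $M$ for which $\Lambda(M)$ meets $\Pi(S)$. If we always descend into such a half, we arrive at an $M$ for which $\Lambda(M)$ meets $\Pi(S)$ for all $\rk(B)$ subclusters $S$ along the way. The condition $p\in\Pi(S)$ determines $\operatorname{diam}S$ up to a factor of $3b$, so each $p$ serves at most $3b$ of these subclusters. Hence $\rk(B)\leq3b|\Lambda(M)|\leq CN/k$.
\end{proof}

To see that the order $N$ is needed, let $b=3$, $u=2$, and $2\leq R\leq N/2$. Let $A$ consist of the positive integers below $3^R$ with digits $0$ and $1$. Let $B$ consist of the positive integers below $3^N$ that are sums of distinct powers of $3^R$. All products omit the digit $2$, while $|A|=2^R-1$ and $|B|\geq2^{N/R}-1$.

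\subsection{Relating loss and information}\label{subsec-info}

For the rest of this section, $X$ takes values in $[0,1)$. We let $s$ be either $0$ or a uniform variable on $[0,1)$ independent of $X$, and we let $\cF_n$ be generated by $s$ and $\lfloor b^n(X+s)\rfloor$. The assumptions of Section \ref{subsec-branch} hold with $X_n=b^{-n}\lfloor b^n(X+s)\rfloor-s$. Let $D_n$ be the block of digits of $X+s$ in places $n+1,\dots,n+W$, so that $\cF_n$ and $D_n$ generate $\cF_{n+W}$.

Fix a nonprincipal ultrafilter on $\N$. For a bounded sequence $(a_t)$, let $\Avg_ta_t$ be the limit of $\frac1N\sum_{0\leq t<N}a_t$ along this ultrafilter. This average is linear, monotone, and invariant under shifts. None of our bounds will depend on the ultrafilter.

\begin{dfn}
A real number $\theta$ is \emph{resonant} if for every $p\in\Z$,
\[
\Avg_t\PP\bigl(\cA_{t+p}\cap\cB_{t+p}(\theta b^t)\bigr)\geq1/Q.
\]
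\end{dfn}

We will expand a resonant number from its leading digit downwards. At the position of the current error, either the number or its approximation has a loss. The first alternative can occur only a bounded number of times, and the three lemmas of this subsection deal with the second. They use the constants
\[
c_1=\frac{c_0}{2Q},\quad w=\Bigl\lceil\frac{QW}{c_1}\Bigr\rceil,\quad\kappa=\frac{c_1}{160Q},\quad J=\Bigl\lceil\frac{Qw}\kappa\Bigr\rceil,\quad\alpha=\frac{\kappa}{W\log J},\quad\beta=\frac{\alpha^2}w,
\]
all of which lie between $Q^{-C}$ and $Q^C$. Put
\[
\ell(\theta,p)=\Avg_n\E\cL_n(\theta b^{n-p}),\qquad\Lambda(\theta)=\{p\in\Z\colon\ell(\theta,p)\geq c_1\}.
\]
By (\ref{eq-budget}) and shift invariance, $|\Lambda(\theta)|\leq w$. If $\theta$ is resonant and $r\neq0$, then averaging Lemma \ref{lem-branch} gives $\ell(\theta,p(r))+\ell(\theta-r,p(r))\geq2c_1$. Hence
\begin{equation}\label{eq-either}
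p(r)\in\Lambda(\theta)\cup\Lambda(\theta-r).
\end{equation}

We next introduce some auxiliary randomness. Let $\omega_{j,t}$, for $1\leq j\leq w$ and $t\in\Z$, be uniform on $\T$. Let $\cP\subseteq\N$ contain each $t$ with probability $\alpha$. All of these choices are independent of one another and of $(X,s)$. \emph{Throughout this subsection, entropies and mutual informations are conditioned on all auxiliary randomness.} For $\eta\in\R$, define
\[
U_{j,t}(\eta)=\bigl\lfloor J\cdot\bigl((\eta b^tX+\omega_{j,t})\bmod1\bigr)\bigr\rfloor,\qquad
S_{j,t}(\eta)=\bigl(U_{j,t'}(\eta)\colon t'\in\cP,\ t'<t\bigr).
\]
Thus $U_{j,t}(\eta)$ is a coarse reading of $\eta b^tX$ modulo $1$, and $S_{j,t}(\eta)$ is a sparse sample of the earlier readings. For $d\in\Z$ set
\[
f(\eta,d)=\Avg_tH\bigl(U_{j,t}(\eta)\bigm|\cF_{t+d},S_{j,t}(\eta)\bigr).
\]
This number lies in $[0,\log J]$, does not depend on $j$, and is nonincreasing in $d$. We call $d$ a \emph{jump} of $\eta$ if $f(\eta,d)-f(\eta,d+W)\geq4\kappa$. Each $\eta$ has at most $W\log J/(4\kappa)$ jumps.

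Given a tuple $\vec\eta=(\eta_1,\dots,\eta_k)$ with $0\leq k\leq w$, we call $\vec d\in\Z^k$ \emph{informative} if $\ell\bigl(\sum_j\eta_jb^{-d_j},0\bigr)\geq c_1$.

\begin{lem}\label{lem-info}\
\begin{itemize}
\item[(i)] If $\vec d$ is informative, then $\Avg_nI\bigl(D_n;(U_{j,n-d_j}(\eta_j))_{j\leq k}\bigm|\cF_n\bigr)\geq20\kappa$.
\item[(ii)] If $d$ is not a jump of $\eta$, then $\Avg_nI\bigl(D_n;U_{j,n-d}(\eta),S_{j,n-d}(\eta)\bigm|\cF_n\bigr)\leq5\kappa$.
\item[(iii)] There is an integer $G$ with $W\leq G\leq Q^C$ such that $|f(\eta,d)-f(\eta',d)|\leq\kappa$ whenever $|\eta-\eta'|\leq b^{d-G}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\xi=\sum_j\eta_jb^{n-d_j}$, and let $\iota_n$ be the mutual information in question. For $q\leq Q$, the variable $e(q\xi X)$ is within $2\pi Qw/J\leq2\pi\kappa$ of
\[
e\Bigl(q\sum_j\bigl(U_{j,n-d_j}(\eta_j)/J-\omega_{j,n-d_j}\bigr)\Bigr).
\]
The difference of the conditional expectations given $\cF_{n+W}$ and given $\cF_n$ is an orthogonal projection. Applying (E2) for fixed auxiliary randomness and then averaging gives $\E\cL_n(\xi)\leq Q(4\iota_n+80\kappa^2)$. Hence $160\kappa=c_1/Q\leq4\Avg_n\iota_n+80\kappa$.

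(ii) By the chain rule, the average equals
\[
\Avg_nI\bigl(D_n;S_{j,n-d}(\eta)\bigm|\cF_n\bigr)+f(\eta,d)-f(\eta,d+W).
\]
For $n<N$, the sample $S_{j,n-d}(\eta)$ is a function of $S_{j,N-d}(\eta)$, which has entropy at most $\alpha(N+|d|)\log J$. By (E1), the first term is at most $W\alpha\log J=\kappa$. The remaining difference is less than $4\kappa$.

(iii) Fix $t$ and let $n=t+d$. For $t'\leq t$, replace $\omega_{j,t'}$ by $\omega_{j,t'}-(\eta'-\eta)b^{t'}X_n$. The new phases are again independent, uniform, and independent of $(X,s,\cP)$. Together with $\cF_n$ they generate the same $\sigma$-algebra as the old phases. We may therefore use them to compute the entropy for $\eta'$.

The arguments of the readings for $\eta$ and $\eta'$ at time $t'$ now differ by $(\eta'-\eta)b^{t'}(X-X_n)$, which is at most $b^{t'-t-G}$ in absolute value. Hence the readings agree for all $t'\leq t$ outside an event of probability at most $\tau=2Jb^{-G}$. By (E3), it suffices to choose $G\geq W$ so that $\tau\leq1/2$ and $H_2(\tau)+\tau\log J\leq\kappa$.
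\end{proof}

We call an informative vector $\vec d$ \emph{hidden} if no $d_j$ is a jump of $\eta_j$. In this case several terms jointly carry information that none of them carries alone. The next lemma shows that this requires one of boundedly many alignments between two of the terms.

\begin{lem}\label{lem-hidden}
For each tuple $\vec\eta$ of length $k\leq w$ there is a set $\Delta(\vec\eta)$ of at most $2^{Q^C}$ integers such that every hidden vector $\vec d$ satisfies $d_i-d_j\in\Delta(\vec\eta)$ for some $i\neq j$.
\end{lem}

\begin{proof}
If $k\leq1$, there are no hidden vectors, by Lemma \ref{lem-info}(i) and (ii). Let $k\geq2$ and $L=\lceil\beta^{-w}\rceil$. Call a family of hidden vectors \emph{separated} if distinct members $\vec d,\vec d\,'$ satisfy $d_i-d_j\neq d'_i-d'_j$ for all $i\neq j$. It suffices to show that every separated family has fewer than $wL^2$ members. We can then take $\Delta(\vec\eta)$ to be the set of all differences $d_i-d_j$ in a separated family of maximum size.

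Suppose that a separated family has $wL^2$ members. Any two of them agree in at most one coordinate. If some $L$ members agree in one coordinate, say the first, then they differ pairwise in all the others. If not, each member agrees in some coordinate with fewer than $wL$ members, counting itself, and we can greedily select $L$ members that differ pairwise in every coordinate. In either case, call these members $\vec d^{\,1},\dots,\vec d^{\,L}$.

In the first case, let $d_1$ be the shared value, and put $U_n=U_{1,n-d_1}(\eta_1)$ and $S_n=S_{1,n-d_1}(\eta_1)$. In the second case, let $U_n$ and $S_n$ be constant. Let $\cH_n$ be generated by $\cF_n$ and $S_n$; these $\sigma$-algebras increase with $n$. Finally, let $Y^i_n$ be the tuple of readings $U_{j,n-d^i_j}(\eta_j)$ over the coordinates $j$ that are not shared. Lemma \ref{lem-info}(i), (ii) and the chain rule give
\begin{equation}\label{eq-petal}
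\Avg_nI(D_n;Y^i_n\mid\cH_n,U_n)\geq15\kappa\qquad(1\leq i\leq L).
\end{equation}

Let $n_0=\max_{i,j}|d^i_j|$ and let $N$ be large. As further auxiliary randomness, mark each pair $(j,t)$ with $j\leq k$ and $0\leq t<N+n_0$ independently with probability $\beta$. Let $V$ list the readings $U_{j,t}(\eta_j)$ at the marked pairs, so that
\[
H(V)\leq\beta w(N+n_0)\log J.
\]
We estimate $I(D_n;V\mid\cH_n,U_n)$ from both sides for $n_0\leq n<N$.

The tuples $Y^1_n,\dots,Y^L_n$ use disjoint sets of pairs of the same size. Thus they are completely marked independently, with the same probability, which is at least $\beta^w$. With probability greater than $1/2$, at least one of them is completely marked and hence is determined by $V$. If we choose one of the completely marked tuples at random, its index is uniform by symmetry. Therefore
\begin{equation}\label{eq-lower}
I(D_n;V\mid\cH_n,U_n)\geq\frac1{2L}\sum_{i=1}^LI(D_n;Y^i_n\mid\cH_n,U_n).
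\end{equation}

For the upper bound, consider the first case and fix the auxiliary randomness. If $n-d_1\in\cP$, then $\cH_{n+W}$ determines both $D_n$ and $U_n$. Moreover, $I(D_n,U_n;V\mid\cH_n)$ depends on $\cP$ only through its elements less than $n-d_1$. Averaging over the auxiliary randomness gives
\[
H(V\mid\cH_n)-H(V\mid\cH_{n+W})\geq\alpha I(D_n,U_n;V\mid\cH_n)\geq\alpha I(D_n;V\mid\cH_n,U_n).
\]
In the second case this holds even without the factor $\alpha$. By (E1),
\[
\sum_{n_0\leq n<N}I(D_n;V\mid\cH_n,U_n)\leq\frac W\alpha H(V)\leq\kappa(N+n_0).
\]
Dividing by $N$ and using (\ref{eq-petal}) and (\ref{eq-lower}), we obtain $15\kappa/2\leq\kappa$, a contradiction.
\end{proof}

It remains to handle the jumps of a single term. Correcting a term at one jump can create another jump further down, and this could continue forever. We prevent it by moving the corrected value slightly, so that any later correction must increase $f$.

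\begin{lem}\label{lem-refine}
Let $G'=2G(\lceil(\log J)/\kappa\rceil+1)$. To each $y\in\R$ and $d\in\Z$ we can assign $y^*\in\R$ and an integer $d^*<d$ such that
\begin{itemize}
\item[(i)] every nonzero $r$ with $|r|\leq|y^*-y|+b^{d-G'}$ has $p(r)\leq d^*$, and
\item[(ii)] if $d'\leq d^*$ is a jump of $y^*$ and $|y'-y^*|\leq b^{d'}$, then $f(y',d')\geq f(y,d)+\kappa$.
\end{itemize}
\end{lem}

\begin{proof}
Since $0\leq f\leq\log J$, there is $d_0\in\{d,d-2G,d-4G,\dots\}$ with $d_0-2G\geq d-G'$ and
\[
f(y,d_0-2G)\leq\lambda:=f(y,d_0)+\kappa.
\]
Put $d^*=d_0-W$. For $z\in\R$, let $\delta(z)=\sup\{m\in\Z\colon f(z,m)>\lambda\}$, allowing the values $\pm\infty$. By monotonicity, $f(z,m)>\lambda$ if and only if $m\leq\delta(z)$. In particular, $\delta(y)<d_0-2G$.

Start with $z_0=y$. If $\delta(z_i)>-\infty$ and some $z$ satisfies $|z-z_i|\leq b^{\delta(z_i)}$ and $\delta(z)<\delta(z_i)$, let $z_{i+1}$ be such a point. Otherwise stop. The bounds on the steps decrease geometrically, so the sequence either stops at or converges to a point $y^*$ with $|y^*-y|\leq b^{d_0-2G}$. A number $r$ as in (i) then satisfies
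\[
b^{p(r)}\leq8Qb\cdot b^{d_0-2G}\leq b^{d_0-W},
\]
which proves (i).

Let $d'\leq d^*$ be a jump of $y^*$. By monotonicity and Lemma \ref{lem-info}(iii),
\[
f(y^*,d')\geq f(y^*,d_0)+4\kappa\geq f(y,d_0)+3\kappa=\lambda+2\kappa.
\]
If the sequence were infinite, we would have $f(z_i,d')\leq\lambda$ for all large $i$, and Lemma \ref{lem-info}(iii) would give $f(y^*,d')\leq\lambda+\kappa$. So the sequence stopped at $y^*$, and $\delta(y^*)\geq d'$. By the stopping rule, every $y'$ with $|y'-y^*|\leq b^{d'}$ satisfies $\delta(y')\geq\delta(y^*)\geq d'$. Thus $f(y',d')>\lambda\geq f(y,d)+\kappa$.
\end{proof}

\subsection{Deriving the inverse theorem}

\begin{thm}\label{thm-resonant}
In the setting of Section \ref{subsec-info}, there is a set $\cG\subseteq\R$ with $|\cG|\leq2^{Q^C}$ such that every resonant number lies in $\Sums_w(\cG)$, where $w\leq Q^C$.
\end{thm}

\begin{proof}
Fix the sets $\Delta(\vec\eta)$ of Lemma \ref{lem-hidden} and the assignment of Lemma \ref{lem-refine}. Given a resonant $\theta$, we maintain an expression
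\[
\theta=\eta_1b^{m_1}+\dots+\eta_kb^{m_k}+r,
\]
beginning with $k=0$ and $r=\theta$. While $r\neq0$, put $p=p(r)$ and $d_j=p-m_j$, and make the first of the following moves that applies. After each move, $r$ is recomputed.

\begin{itemize}
\item[(a)] \emph{Create a term.} If $p\in\Lambda(\theta)$, add a term with exponent $p$ whose coefficient is $rb^{-p}$ rounded towards zero to a multiple of $b^{-G'}$.
\item[(b)] \emph{Refine a term.} If some $d_j$ is a jump of $\eta_j$, round $rb^{-m_j}$ towards zero to a multiple of $b^{d_j-G'}$, and add the result to $\eta_j$ to obtain $y$. Replace $\eta_j$ by the point $y^*$ assigned to $(y,d_j)$.
\item[(c)] \emph{Merge two terms.} If $m_j-m_i\in\Delta(\vec\eta)$ for some $i\neq j$, replace these two terms by one with exponent $m_i$ and coefficient $\eta_i+\eta_jb^{m_j-m_i}$.
\end{itemize}

After move (a), the remainder is at most $b^{p-G'}$ in absolute value, so it is zero or has position less than $p$. After move (b), it is at most $b^{m_j}(|y^*-y|+b^{d_j-G'})$ in absolute value. By Lemma \ref{lem-refine}(i), it is then zero or has position at most $m_j+d^*<p$. Move (c) does not change the remainder. Since $|\Lambda(\theta)|\leq w$, move (a) occurs at most $w$ times. Consequently $k\leq w$ at every stage, and move (c) also occurs at most $w$ times.

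Some move always applies. Indeed, if $p\notin\Lambda(\theta)$, then $p\in\Lambda(\theta-r)$ by (\ref{eq-either}), which says exactly that $\vec d$ is informative. If (b) does not apply either, then $\vec d$ is hidden. Since $d_i-d_j=m_j-m_i$, Lemma \ref{lem-hidden} shows that (c) applies.

Next consider two consecutive refinements of the same term, with no merge involving that term in between. Let them use the pairs $(y,d)$ and $(y',d')$. The position of the remainder never increases, so $d'\leq d^*$. Also, $d'$ is a jump of $y^*$, and at the second refinement $|y'-y^*|\leq|r|b^{-m_j}<b^{d'}$. Lemma \ref{lem-refine}(ii) gives $f(y',d')\geq f(y,d)+\kappa$. Hence each of the at most $2w$ terms produced by moves (a) and (c) is refined at most $1+(\log J)/\kappa$ times. The procedure therefore halts after at most $Q^C$ moves, and it halts with $r=0$.

Finally, we count the coefficient tuples $\vec\eta$ that can arise as $\theta$ varies, ignoring the exponents. From a given tuple, move (a) has at most $2b^{G'}+1$ outcomes. The outcome of move (b) is determined by $j$, a jump of $\eta_j$, and one of at most $2b^{G'}+1$ rounded values. The outcome of move (c) is determined by $i$, $j$, and an element of $\Delta(\vec\eta)$. So each tuple has at most $2^{Q^C}$ possible successors, and this list does not depend on $\theta$. Starting from the empty tuple, at most $2^{Q^C}$ tuples can be reached in the allowed number of moves, after enlarging $C$. Let $\cG$ be the set of their entries.
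\end{proof}

\section{A dynamical systems perspective on exceptional multipliers}\label{sec-dynamics}

\subsection{Measures and points of positive entropy}

Let $\mu$ be a Borel probability measure on $[0,1)$, and let $X$ have law $\mu$. The \emph{upper entropy dimension} of $\mu$ is
\[
h(\mu)=\limsup_{N\to\infty}\frac{H(\lfloor b^NX\rfloor)}{N\log b}.
\]
If $\mu$ is $\times b$-invariant, this is its Kolmogorov--Sinai entropy divided by $\log b$.

\begin{dfn}
A real number $\theta$ is \emph{$\varepsilon$-exceptional for $\mu$} if there is an interval $I\subseteq\T$ with
\[
\limsup_{N\to\infty}\frac1N\sum_{0\leq t<N}\PP(\theta b^tX\bmod1\in I)\leq h(\mu)|I|-\varepsilon.
\]
\end{dfn}

\begin{thm}\label{thm-measure}
There is $C=C(b)$ with the following property. Let $\mu$ be a Borel probability measure on $[0,1)$, let $0<\varepsilon\leq1/2$, and put $w=\varepsilon^{-C}$. Then there is $\cG\subseteq\R$ with $|\cG|\leq2^w$ such that every number that is $\varepsilon$-exceptional for $\mu$ lies in $\Sums_w(\cG)$.
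\end{thm}

\begin{proof}
Write $h=h(\mu)$. We use the setting of Section \ref{subsec-info} with $s$ uniform and with an ultrafilter along which $H(\lfloor b^NX\rfloor)/(N\log b)$ tends to $h$. Put $\tau=(2b+1)Q^{-1/3}$. Choose $Q\leq\varepsilon^{-C}$ so large that $\tau\leq1/2$, $\tau+H_2(\tau)\leq\varepsilon/4$, $C_0Q^{-1/2}\leq\varepsilon/2$, and $1/Q\leq\varepsilon/4$. By Theorem \ref{thm-resonant}, it suffices to show that every $\varepsilon$-exceptional $\theta$ is resonant.

For $n\geq0$, the variable $R_n=b^n(X+s)\bmod1$ is uniform, and the $(n+1)$-st digit of $X+s$ is $\lfloor bR_n\rfloor$. Predict this digit to be $\lfloor b\,\E[R_n\mid\cF_n]\rfloor$. If the prediction is wrong, then $R_n$ is at least $Q^{-1/3}$ from its conditional mean or within $Q^{-1/3}$ of a multiple of $1/b$. By Chebyshev's inequality, the event that $\cA_n$ fails and the prediction is wrong has probability at most $\tau$. Conditioning on the indicator of this event gives
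\[
H(\lfloor bR_n\rfloor\mid\cF_n)\leq H_2(\tau)+(\PP(\cA_n)+\tau)\log b.
\]
The sum of the left side over $0\leq n<N$ is $H(\lfloor b^N(X+s)\rfloor\mid\cF_0)$. This is at least $H(\lfloor b^NX\rfloor)-2$, because $\lfloor X+s\rfloor$ takes two values, and $s$ and $\lfloor b^N(X+s)\rfloor$ determine $\lfloor b^NX\rfloor$ up to two choices. Hence
\[
\Avg_n\PP(\cA_n)\geq h-\varepsilon/4.
\]

Now let $I$ witness that $\theta$ is $\varepsilon$-exceptional, and fix $p\in\Z$. Applying (\ref{eq-et}) to the conditional law given $\cF_{t+p}$, we get
\[
\PP(\theta b^tX\bmod1\in I)\geq|I|\bigl(1-\PP(\cB_{t+p}(\theta b^t))\bigr)-\varepsilon/2.
\]
Since $0<|I|\leq1$, it follows that $\Avg_t\bigl(1-\PP(\cB_{t+p}(\theta b^t))\bigr)\leq h-\varepsilon/2$. Therefore $\Avg_t\PP(\cA_{t+p}\cap\cB_{t+p}(\theta b^t))\geq\varepsilon/4\geq1/Q$.
\end{proof}

To pass from measures to points, we use a measure of maximal entropy.

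\begin{lem}\label{lem-point}
If $h(x)>0$, there is a $\times b$-invariant probability measure $\mu$ such that, for every nonempty word $u$, every $M\in\Exc_u(x)$ is $h(x)b^{-|u|}$-exceptional for $\mu$.
\end{lem}

\begin{proof}
The words that occur infinitely often in $x$, reversed in the $b$-adic case, form the language of a subshift of entropy $h(x)\log b$. This subshift has an ergodic measure of maximal entropy \cite[Chapter 8]{Wal82}, which is non-atomic because $h(x)>0$. Let $\mu$ be its image in $\T$ under base-$b$ evaluation. Then $h(\mu)=h(x)$, and $\mu$ is supported on the limit points of the sequence $(x^{(t)})$.

If $M\in\Exc_u(x)$, then $Mx^{(t)}=(Mx)^{(t)}\notin I_u$ for all large $t$. As $I_u$ is open, $\mu\{y\colon My\in I_u\}=0$. By invariance, $\mu\{y\colon Mb^ty\in I_u\}=0$ for all $t\geq0$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm-main}
There is $C=C(b)$ with the following property. Let $u$ be a nonempty word, let $0<\varepsilon\leq1$, and put $w=(b^{|u|}/\varepsilon)^C$. Let $x$ be a real number or $b$-adic integer with $\ddim(x)\geq\varepsilon$, or merely with $h(x)\geq\varepsilon$. Then there is $\cG\subseteq\Q$ with $|\cG|\leq2^w$ such that
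\[
\Exc_u(x)\subseteq\Sums_w(\cG).
\]
In particular, if $F$ is a self-similar fractal tree or path set that omits $u$, then every integer $M$ with $Mx\in F$ lies in $\Sums_w(\cG)$.
\end{thm}

\begin{proof}
Lemma \ref{lem-point} and Theorem \ref{thm-measure} give such a set $\cG$ of real numbers. Choose a $\Q$-linear map $\phi$ from the $\Q$-span of $\cG\cup\{1\}$ to $\Q$ with $\phi(1)=1$. If an integer $M$ equals $\sum_j\eta_jb^{m_j}$, then $M=\phi(M)=\sum_j\phi(\eta_j)b^{m_j}$. We may thus replace $\cG$ by $\phi(\cG)$.
\end{proof}

The number of terms cannot be $o(1/\varepsilon)$ in general, however large a finite set $\cG$ we allow. Let $b=3$ and $u=2$. Let the digits of $x$ be random elements of $\{0,1\}$ at the multiples of $R$ and $0$ elsewhere, so that almost surely $\ddim(x)=(\log_32)/R$. Every $M=\sum_{j=0}^{R-1}3^{e_j}$ with $e_j\geq0$ and $e_j\equiv j\pmod R$ is exceptional, since the shifted copies of $x$ use disjoint places. Suppose that all these $M$ lie in $\Sums_{R-1}(\cG)$, where $\cG\subseteq\Q$ is finite with common denominator $q$. Take the $e_j$ more than $2g$ apart. Then some $e_j$ is more than $g$ from every exponent used in the representation of $M$. Multiplying the representation by $q3^{-e_j}$ shows that $q$ is within $O(3^{-g})$ of a multiple of $3^g$, which is false for large $g$.

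\subsection{Multipliers from a multiplicative group}

\begin{thm}\label{thm-groups}
Let $\mu$ be a Borel probability measure on $[0,1)$, let $0<\varepsilon\leq1/2$, and let $\Gamma$ be a subgroup of $\R^\times$ of finite rank $r$. Up to multiplication by powers of $b$, at most $2^{(r+1)\varepsilon^{-C}}$ elements of $\Gamma$ are $\varepsilon$-exceptional for $\mu$.

In particular, suppose that $\mu$ is $\times b$-invariant and that the integer $a\geq2$ is multiplicatively independent of $b$. Then all but at most $2^{\varepsilon^{-C}}$ integers $n\geq0$ satisfy
\[
\mu\{y\colon a^ny\in I\}\geq h(\mu)|I|-\varepsilon\qquad\text{for every interval }I\subseteq\T.
\]
\end{thm}

\begin{proof}
Take $w$ and $\cG$ from Theorem \ref{thm-measure}. Write an $\varepsilon$-exceptional $\gamma\in\Gamma$ as $\sum_{j\leq k}\eta_jb^{m_j}$ with $\eta_j\in\cG$ and with $k$ as small as possible. Then $1\leq k\leq w$, and no nonempty subsum vanishes. The vector $(b^{m_j}/\gamma)_{j\leq k}$ solves $\sum_j\eta_jz_j=1$, and all vectors of this form lie in a group of rank at most $k+r$. The solution determines $\gamma$ up to a power of $b$. By Theorem \ref{thm-av}, the number of possibilities is at most
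\[
\sum_{1\leq k\leq w}2^{wk}(8k)^{4k^4(2k+r+1)}\leq2^{(r+1)\varepsilon^{-C}}.
\]
For the second statement, let $\Gamma$ be generated by $a$. No two distinct powers of $a$ have a ratio that is a power of $b$, and $\mu\{y\colon a^nb^ty\in I\}$ does not depend on $t\geq0$.
\end{proof}

\begin{thm}\label{thm-powers}
There is $c=c(b)>0$ with the following property. Let the integer $a\geq2$ be multiplicatively independent of $b$, let $u$ be a nonempty word, and let $k\geq2$. If $a^n\in\Exc_u(x)$ for at least $k$ integers $n\geq0$, then
\[
\ddim(x)\leq h(x)\leq b^{|u|}(\log k)^{-c}.
\]
The same bound holds for the packing dimension of the set of all such $x$, in $\R$ or in $\Z_b$.
\end{thm}

\begin{proof}
We may assume that $h(x)>0$. With $\varepsilon=h(x)b^{-|u|}\leq1/2$, Lemma \ref{lem-point} and Theorem \ref{thm-groups} give $\log k\leq2\varepsilon^{-C}\leq\varepsilon^{-C-1}$. This is the desired bound with $c=1/(C+1)$. The last assertion follows because packing dimension is at most the supremum of $\ddim$.
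\end{proof}

\subsection{Sparse sets of multipliers}

Call a set of integers \emph{sparse} if there are integers $q,w\geq1$ such that, for each of its elements $M$, the number $qM$ is a sum of at most $w$ terms $\pm b^m$ with $m\geq0$. For every finite $\cG\subseteq\R$ and every $w$, the set $\Z\cap\Sums_w(\cG)$ is sparse. Indeed, we may make $\cG$ rational as in the proof of Theorem \ref{thm-main} and clear denominators. The terms with negative exponents then add up to a bounded integer, which we write using terms $\pm1$.

For a single ergodic measure, the factor $h(\mu)$ in Theorem \ref{thm-measure} can be removed for integer multipliers, at the price of bounds that depend on $\mu$.

\begin{thm}\label{thm-spectrum}
Let $\mu$ be an ergodic $\times b$-invariant probability measure of positive entropy. For each $\delta>0$, the set $\{M\in\Z\colon|\hat\mu(M)|\geq\delta\}$ is sparse.
\end{thm}

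\begin{proof}
We use the setting of Section \ref{subsec-info} with $X$ of law $\mu$ and $s=0$. Extend the digits of $X=\sum_{j\geq1}x_jb^{-j}$ to a stationary ergodic process $(x_j)_{j\in\Z}$. For $n\geq1$, the variable $\Var(b^nX\mid\cF_n)$ has the same law as $\Var(X\mid x_{-n+1},\dots,x_0)$. By martingale convergence, the latter tends almost surely to $v=\Var(X\mid x_j,\ j\leq0)$.

If a past determines the whole future, then it still does so after one more digit is revealed. The event $\{v=0\}$ is therefore shift invariant up to a null set. It cannot have probability $1$, since the entropy is positive. So $v>0$ almost surely, and we can choose $Q\geq4/\delta$ such that $\PP(\cA_n)\geq1-\delta/4$ for all large $n$.

Suppose that $|\hat\mu(M)|\geq\delta$. By invariance, $\E|Z_n(Mb^t)|\geq\delta$ for all $n$ and all $t\geq0$. Thus $\PP(\cB_n(Mb^t))\geq\delta/2$, and $M$ is resonant. The result follows from Theorem \ref{thm-resonant}.
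\end{proof}

We conclude by showing that sparseness is exactly the obstruction.

\begin{thm}\label{thm-char}
Fix either $\R$ or $\Z_b$ as the space of points. For an infinite set $\cM$ of positive integers, the following are equivalent.
\begin{itemize}
\item[(i)] $\cM$ has no infinite sparse subset.
\item[(ii)] $\cM\cap\Exc_u(x)$ is finite for every nonempty word $u$ and every point $x$ with $h(x)>0$.
\item[(iii)] For every nonempty word $u$, the set of points $x$ for which $\cM\cap\Exc_u(x)$ is infinite has Hausdorff dimension zero.
\item[(iv)] For every ergodic $\times b$-invariant probability measure of positive entropy, its images under $\times M$ converge weakly to Lebesgue measure as $M\to\infty$ in $\cM$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{thm-main} shows that (i) implies (ii), and the inequality $\ddim(x)\leq h(x)$ shows that (ii) implies (iii). For $j\neq0$ and $\delta>0$, the set $\{M\colon|\hat\mu(jM)|\geq\delta\}$ is sparse by Theorem \ref{thm-spectrum}. Hence (i) implies (iv).

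Now suppose that $\cM$ has an infinite sparse subset $\cM'$, with parameters $q$ and $w$. We show that (iii) and (iv) fail. Let $Y\subseteq\T$ consist of the numbers with digits $0$ and $1$ in which distinct $1$'s are at least $R$ places apart. This set is closed and $\times b$-invariant. It has positive Hausdorff dimension, and its upper box dimension is at most $\log(R+1)/(R\log b)$. Let $Y'$ be the set of sums of at most $w$ elements of $Y\cup(-Y)$. For large $R$, the closed set $Y'$ has dimension less than $1$, so it misses the closure of some $I_u$. Moreover, $qMY\subseteq Y'$ for all $M\in\cM'$.

Let $y$ be any point whose expansion satisfies the restrictions defining $Y$, and put $x=qy$. Then $(Mx)^{(t)}=qMy^{(t)}\in Y'$ for all $t\geq0$ and $M\in\cM'$, so $\cM'\subseteq\Exc_u(x)$. Multiplication by $q$ is bi-Lipschitz onto its image in both $\R$ and $\Z_b$. These points $x$ therefore form a set of positive dimension, and (iii) fails.

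Finally, let $\mu$ be the image under $\times q$ of the Parry measure on $Y$. It is ergodic, and it has positive entropy because $\times q$ is finite-to-one. For every $M\in\cM'$, the image of $\mu$ under $\times M$ is supported on $Y'$. Hence (iv) fails.
\end{proof}

\begin{thebibliography}{AHLM07}

\bibitem[ABL17]{ABL17} W.~C. Abram, A.~Bolshakov, and J.~C. Lagarias. Intersections of multiplicative translates of 3-adic Cantor sets II: two infinite families. \emph{Exp. Math.} 26 (2017). arXiv:1508.05967.

\bibitem[AHLM07]{AHLM07} K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz, and E.~Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM J. Comput.} 37 (2007), 671--705.

\bibitem[AL14a]{AL14a} W.~C. Abram and J.~C. Lagarias. Path sets in one-sided symbolic dynamics. \emph{Adv. in Appl. Math.} 56 (2014), 109--134.

\bibitem[AL14b]{AL14b} W.~C. Abram and J.~C. Lagarias. Intersections of multiplicative translates of 3-adic Cantor sets. \emph{J. Fractal Geom.} 1 (2014), 349--390.

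\bibitem[AV09]{AV09} F.~Amoroso and E.~Viada. Small points on subvarieties of a torus. \emph{Duke Math. J.} 150 (2009), 407--442.

\bibitem[BG24]{BG24} C.~Badea and S.~Grivaux. Around Furstenberg's times $p$, times $q$ conjecture: times $p$-invariant measures with some large Fourier coefficients. \emph{Discrete Anal.} (2024). arXiv:2303.01089.

\bibitem[BJ26]{BJ26} P.~Burton and K.~Juschenko. Rudolph--Johnson without dynamics: endomorphic rigidity on the circle. arXiv:2610.07317, 2026.

\bibitem[BLMV09]{BLMV09} J.~Bourgain, E.~Lindenstrauss, P.~Michel, and A.~Venkatesh. Some effective results for $\times a\times b$. \emph{Ergodic Theory Dynam. Systems} 29 (2009), 1705--1722.

\bibitem[CT06]{CT06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem[DJ18]{DJ18} S.~Dyatlov and L.~Jin. Dolgopyat's method and the fractal uncertainty principle. \emph{Anal. PDE} 11 (2018), 1457--1485.

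\bibitem[Eke74]{Eke74} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem[Erd79]{Erd79} P.~Erd\H os. Some unconventional problems in number theory. \emph{Math. Mag.} 52 (1979), 67--70.

\bibitem[ESS02]{ESS02} J.-H. Evertse, H.~P. Schlickewei, and W.~M. Schmidt. Linear equations in variables which lie in a multiplicative group. \emph{Ann. of Math.} 155 (2002), 807--836.

\bibitem[Hoc22]{Hoc22} M.~Hochman. A short proof of Host's equidistribution theorem. \emph{Israel J. Math.} 251 (2022), 527--539.

\bibitem[Hos95]{Hos95} B.~Host. Nombres normaux, entropie, translations. \emph{Israel J. Math.} 91 (1995), 419--428.

\bibitem[JR95]{JR95} A.~Johnson and D.~J. Rudolph. Convergence under $\times_q$ of $\times_p$ invariant measures on the circle. \emph{Adv. Math.} 115 (1995), 117--140.

\bibitem[KN74]{KN74} L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

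\bibitem[KT00]{KT00} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{Proc. 32nd ACM Symposium on Theory of Computing} (2000), 80--86.

\bibitem[Lag09]{Lag09} J.~C. Lagarias. Ternary expansions of powers of 2. \emph{J. Lond. Math. Soc.} 79 (2009), 562--588.

\bibitem[LM08]{LM08} J.~H. Lutz and E.~Mayordomo. Dimensions of points in self-similar fractals. \emph{SIAM J. Comput.} 38 (2008), 1080--1112.

\bibitem[Lyo88]{Lyo88} R.~Lyons. On measures simultaneously 2- and 3-invariant. \emph{Israel J. Math.} 61 (1988), 219--224.

\bibitem[Mon08]{Mon08} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19 (2008), 385--403.

\bibitem[Por24]{Por24} C.~P. Porter. Length functions and the dimension of points in self-similar fractal trees. arXiv:2403.04043, 2024.

\bibitem[Shm19]{Shm19} P.~Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. \emph{Ann. of Math.} 189 (2019), 319--391.

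\bibitem[Wal82]{Wal82} P.~Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.

\bibitem[Wu19]{Wu19} M.~Wu. A proof of Furstenberg's conjecture on the intersections of $\times p$- and $\times q$-invariant sets. \emph{Ann. of Math.} 189 (2019), 707--751.

\bibitem[Yu26]{Yu26} H.~Yu. Ternary expansions of $2^n$. arXiv:2611.35742, 2026.

\end{thebibliography}

\end{document}
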